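# Spectral Thresholds for Verification: The Exact Sample Cost of Certifying a Fisher Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fisher floor is a lower bound $\tau$ on the smallest eigenvalue of the Fisher information $\Gamma$. Huang (2025) verifies such a floor by subtracting an assumed concentration radius from the smallest empirical eigenvalue. We determine how far this can be improved. For Gaussian scores and a floor a fixed fraction below $\lambda_{\min}(\Gamma)$, verification has a sharp phase transition at

$$N=\sum_{j=1}^d\Big(\frac{\lambda_j}{\lambda_j-\tau}\Big)^2$$

samples. Below $N$, no test verifies the floor reliably, even if it may assume Gaussianity. Above $N$, a polynomial-time statistic verifies it, and this statistic is a valid lower confidence bound for *every* score distribution. Validity without tail assumptions therefore costs nothing, even in the leading constant. When $\Gamma=I$, the largest verifiable floor is $1-\sqrt{d/n}$. This exceeds the empirical eigenvalue $(1-\sqrt{d/n})^2$, so the optimal correction is upward. We also show that no function of the empirical Fisher matrix alone can give such a guarantee.

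## 1 Introduction

A spectral condition for stability is a useful diagnostic only if data can confirm it. Huang (2025) proposes a floor on the Fisher spectrum as such a condition. That paper passes from sample to population through Weyl's inequality,

$$\lambda_{\min}(\Gamma)\ \ge\ \lambda_{\min}(\widehat\Gamma)-\Lambda^*,\tag{1}$$

where $\Lambda^*$ is an assumed bound on $\|\widehat\Gamma-\Gamma\|_{\rm op}$, of order $\sigma_{\rm eff}\sqrt{d/n}$. The radius depends on the tails of the scores, which a finite sample cannot bound. It also grows with the largest eigenvalues, although the question concerns the smallest.

**Our goal.** We ask for the largest floor that $n$ samples can verify, and for the amount lost when the verification must be valid for all distributions.

**Main result.** For Gaussian scores, the largest verifiable floor is asymptotically the root $\tau_n\in(0,\lambda_{\min})$ of $\sum_j\lambda_j^2/(\lambda_j-\tau)^2=n$. It is attained by a statistic $\widehat\tau$ built from leverage scores at a negative ridge. For all $n$ above an absolute constant, in every dimension and under every distribution,

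$$\mathbb P\big(\widehat\tau>\lambda_{\min}(\Gamma)\big)\le \exp(-n^{1/4}).$$

**Key advances.** First, we prove a lower bound with the exact constant for every spectrum (Theorem 1). Second, we prove the distribution-free guarantee above (Theorem 2), which is the main contribution. Third, we show that the same statistic meets the lower bound (Theorem 3 and Corollary 4). Finally, we show that such a statistic must look at individual scores (Proposition 5).

**Implications.** Even with the best possible radius, (1) uses sixteen times the necessary sample size when $\Gamma=I$. For ill-conditioned $\Gamma$ the factor is unbounded. The downward bias of $\lambda_{\min}(\widehat\Gamma)$ can be corrected as far as Gaussian theory permits, assuming only that the sample is i.i.d.

## 2 Related Work

**Spectral Phase Transitions.** The equation $n=N$ is the known condition for a population spike to separate from the sample spectrum (Baik et al., 2005; Bai and Yao, 2012). For identity covariance, Onatski et al. (2013) and Perry et al. (2018) show that a subcritical spike cannot be detected consistently; the latter also treat negative spikes. Dobriban (2017) studies general spectra within the class of linear spectral statistics. Theorem 1 uses the second-moment method of this literature, with a prior adapted to $\Gamma$ and $\tau$. Its lower-tail step follows an argument of Talagrand (2003) for spin glasses.

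**Bias Correction.** If our minimum leverage is replaced by the average leverage, our formula becomes the usual map for debiasing a sample spike (Mestre, 2008; Bai and Ding, 2012). Leverage corrections at a negative ridge also appear in cross-validation (Patil et al., 2021). These results assume that the data are linear images of independent coordinates with moment bounds. Theorem 2 makes no such assumption.

**Weak Distributional Assumptions.** Srivastava and Vershynin (2013), Chafaï and Tikhomirov (2018), Mourtada (2022) and Tropp (2025) bound the *sample* eigenvalue from below, given regularity of the population. Verification needs the reverse implication. Robust covariance estimators provide it, up to constants, given a known kurtosis bound (Oliveira and Rico, 2024). With no assumption, Markov's inequality gives the floor $\delta\lambda_{\min}(\widehat\Gamma)$ at level $\delta$. Requiring validity for all laws and success for regular ones is the format of testable learning (Rubinfeld and Vasilyan, 2023).

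**Positioning.** We know of no earlier distribution-free lower confidence bound that exceeds $\lambda_{\min}(\widehat\Gamma)$ on Gaussian data. Ours reaches the information-theoretic limit. We borrow three further tools:

- Conditioning to reduce mutual information, as in correlation rounding and finite de Finetti theorems (Raghavendra and Tan, 2012; Berta et al., 2023).
- The principle that random submatrices of an incoherent matrix have small off-diagonal part (Tropp, 2008).
- The barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with the regularizing shifts of Chafaï and Tikhomirov (2018).

The versions we need are proved in the appendix.

## 3 Preliminaries

**Setup and Notation.** We observe i.i.d. vectors $s_1,\dots,s_n\in\mathbb R^d$ with law $P$ and finite $\Gamma=\mathbb E\,ss^\top$. In Huang's setting these are the scores at a fixed reference parameter. The eigenvalues of $\Gamma$ are $\lambda_1\ge\dots\ge\lambda_d=\lambda_{\min}$. We write $S=\sum_is_is_i^\top=n\widehat\Gamma$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

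For $0\le\tau<\lambda_{\min}$, put

$$R=\Gamma(\Gamma-\tau I)^{-1},\qquad N=N(\Gamma,\tau)=\operatorname{tr}R^2 .$$

Then $R^{-1}=I-\tau\Gamma^{-1}$ and $d\le\operatorname{tr}R\le N$. As a function of $\tau$, $N$ is convex and increases from $d$ to $\infty$. For $n>d$, let $\tau_n(\Gamma)$ be the root of $N=n$.

A *test* is a function $\psi$ of the sample with values in $[0,1]$. It gives the probability of declaring $\lambda_{\min}>\tau$. It has *level $\delta$ on a class of laws* if $\mathbb E\psi\le\delta$ for every law in the class with $\lambda_{\min}\le\tau$.

**Assumptions.** Validity requires no assumption. To show that our test succeeds, we use the following condition.

**(Q) Concentration of quadratic forms.** We have $\Gamma\succ0$, and $g=\Gamma^{-1/2}s$ satisfies $\mathbb E|g^\top Mg-\operatorname{tr}M|^8\le C_Q\|M\|_F^8$ for all symmetric $M$.

*Interpretation:* this holds with a dimension-free $C_Q$ if $g$ has independent centered coordinates with bounded sixteenth moments (Bai and Silverstein, 2010, Lemma B.26). In particular, it holds for Gaussian scores.

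**Frequently Used Facts.**

**(C1) Low-rank updates.** Let $A\succ0$, $q=x^\top A^{-1}x$, $q'=x'^\top A^{-1}x'$ and $p=x^\top A^{-1}x'$. The Woodbury identity gives

$$x^\top(A+xx^\top)^{-1}x=\frac q{1+q},\qquad \operatorname{tr}(A+xx^\top)^{-1}=\operatorname{tr}A^{-1}-\frac{x^\top A^{-2}x}{1+q},$$

$$x^\top(A+xx^\top+x'x'^\top)^{-1}x'=\frac{p}{(1+q)(1+q')-p^2}.$$

Since $p^2\le qq'$, the last quantity has absolute value at most $\min(|p|,1/2)$.

**(C2) Matrix Chernoff bound** (a consequence of Tropp, 2012, Theorem 1.1). Let $Y_i\succeq0$ be independent matrices of dimension at most $n$, with $\|Y_i\|\le r$. With probability at least $1-n^{-10}$,

$$\Big\|\sum_i Y_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+11r\log n.$$

**(C3) Gaussian concentration** (Maurey, 1991). For a standard Gaussian vector $G$ and a Borel set $\mathcal C$, we have $\mathbb E\exp(\operatorname{dist}(G,\mathcal C)^2/4)\le1/\mathbb P(G\in\mathcal C)$.

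**(C4) Chi moments.** Let $e_j=\mathbb E\chi_j$ for real $j>0$. Gamma integrals give $e_je_{j+1}=j$ and $\mathbb E\chi_{j+1}^{-1}=1/e_j$. Together with Jensen's inequality, this gives $\sqrt{j/2}\le e_j\le\sqrt j$ for $j\ge1$. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $0\le m<d-1$, a beta integral gives $\mathbb E(1-\omega_1^2)^{-m/2}=e_{d-1}/e_{d-1-m}$.

**Role in the Paper.** Facts (C3) and (C4) serve the lower bound. Facts (C1) and (C2) serve the analysis of $\widehat\tau$.

## 4 Main Theoretical Results

We begin with the lower bound and then construct a statistic that meets it. Complete proofs are in the appendix.

### 4.1 Verification Threshold (Theorem 1)

**Theorem 1 (No verification below $N$).** *For each $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge4/\gamma$, $0<\tau<\lambda_{\min}(\Gamma)$ and $n\le(1-\gamma)N(\Gamma,\tau)$. If $\psi$ has level $\delta\in(0,1)$ on the centered Gaussian laws, then*

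$$\mathbb E_{\mathcal N(0,\Gamma)}\,\psi\ \le\ \min\{C\delta^c,\ 1-c(1-\delta)^2\}.$$

**Intuition.** Removing a rank-one piece of $\Gamma$ breaks the floor. If the piece is random and favors the directions closest to the floor, it stays hidden until $n$ reaches $N$.

**Remarks.** The test may depend on $\Gamma$. At a fixed level its power is bounded away from one, and its power vanishes as the level vanishes.

### 4.2 Distribution-Free Fisher Floor (Theorem 2)

Set $\epsilon=1/\log n$. For $0<z<\lambda_{\min}(S)$, define

$$H_{ij}(z)=s_i^\top(S-zI)^{-1}s_j,\qquad h(z)=\min_iH_{ii}(z).$$

Call a positive point $z$ of the grid $\{j\lambda_{\min}(S)/n:1\le j<n\}$ *admissible* if it passes three checks:

- **(V1)** $\lambda_{\min}(S)\ge(1+\epsilon)z$.
- **(V2)** $H_{ii}(z)\le1-\epsilon$ for all $i$.
- **(V3)** $|H_{ij}(z)|\le n^{-1/3}$ for all $i\ne j$.

The *leverage floor* is

$$\widehat\tau=\max_{z\text{ admissible}}\ \frac{z}{n\,(1-h(z)+\epsilon)},\tag{2}$$

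with $\widehat\tau=0$ if no point is admissible. It can be computed from one eigendecomposition and $O(n)$ matrix products.

**Theorem 2 (Validity for every law).** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $d$ and all $P$,*

$$\mathbb P\big(\widehat\tau>\lambda_{\min}(\Gamma)\big)\le\exp(-n^{1/4}).$$

**Intuition.** Let $v$ be the weakest population direction, and regress $y_i=\langle v,s_i\rangle$ on the other coordinates. The condition $S\succ zI$ says that this regression, at ridge $-z$, has optimal value above $z$. Each observation helps to fit itself, which removes a fraction about $H_{ii}$ of $y_i^2$. In an i.i.d. sample, interactions between different observations cannot systematically undo this gain. So $n\lambda_{\min}(1-h)$ must be at least about $z$.

**Proof sketch.** Given the other observations, the interaction between two observations is exactly a positive semidefinite kernel. A false certificate forces its average to be negative. If false certificates were not very rare, conditioning on one would leave two observations almost independent given most of the others. The average would then be almost nonnegative. The checks (V1)–(V3) let us delete the observations that this argument sets aside.

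### 4.3 Attaining the Threshold (Theorem 3 and Corollary 4)

**Theorem 3 (Verification above $N$).** *Fix $\gamma\in(0,1)$ and $C_Q$. Suppose that (Q) holds, $0<\tau\le(1-\gamma)\lambda_{\min}$ and $N(\Gamma,\tau)\le(1-\gamma)n$. Then $\mathbb P(\widehat\tau>\tau)\to1$ as $n\to\infty$, uniformly in $d$, $P$ and $\tau$.*

**Corollary 4 (The largest verifiable floor).** *Fix $\gamma,\alpha\in(0,1)$. Let the scores be $\mathcal N(0,\Gamma)$, and let $d\to\infty$ with $d\le(1-\gamma)n$. Uniformly in $\Gamma\succ0$:*

1. *$\widehat\tau/\tau_n(\Gamma)\to1$ in probability.*
2. *Let $T$ be any lower confidence bound for $\lambda_{\min}$ whose error probability tends to zero uniformly over centered Gaussian laws. Then $\mathbb P(T>(1+\alpha)\tau_n(\Gamma))\to0$.*

**Intuition.** At $z=\tau(n-\operatorname{tr}R)$, all leverages are close to $\operatorname{tr}R/n$, so the ratio in (2) is close to $\tau$. The condition $n>N$ keeps this point strictly below the sample spectrum.

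**Remarks.** The statistic uses no knowledge of $\Gamma$, $\tau$ or $C_Q$. Neither result restricts the condition number of $\Gamma$.

### 4.4 Limits of the Empirical Fisher Matrix (Proposition 5)

**Proposition 5.** *Suppose that $\psi$ depends on the sample only through $\widehat\Gamma$ and has level $\delta$ on all laws. For every $n$ and every $\Gamma$ with $\lambda_{\min}>\tau>0$,*

$$\mathbb E_{\mathcal N(0,\Gamma)}\,\psi\le e\,\delta\,\lambda_{\min}/\tau .$$

**Remarks.** At any sample size, such a test can reliably verify only floors of order $\delta\lambda_{\min}$. This covers (1) and the monitoring of Rayleigh quotients in Huang (2025). Their concentration assumption cannot be removed while keeping $\widehat\Gamma$ as the only input.

## 5 Examples: The Threshold in Closed Form

The values below are calculated limits, not simulations.

**Example A: Isotropic scores.** Let the scores be $\mathcal N(0,I)$, with $d/n\to r\in(0,1)$. By Bai and Yin (1993), $\lambda_{\min}(\widehat\Gamma)\to(1-\sqrt r)^2$ and $\|\widehat\Gamma-I\|\to2\sqrt r+r$. With the smallest valid radius, (1) therefore gives $1-4\sqrt r$. The optimum is $1-\sqrt r$.

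| $d/n$ | Weyl bound (1) | $\lambda_{\min}(\widehat\Gamma)$ | Leverage floor $\widehat\tau$ |
|---|---|---|---|
| $1/100$ | $0.60$ | $0.81$ | $0.90$ |
| $1/16$ | $0$ | $0.5625$ | $0.75$ |
| $1/4$ | negative | $0.25$ | $0.50$ |

A floor $\tau$ costs $16d/(1-\tau)^2$ samples by (1), and $d/(1-\tau)^2$ samples by (2).

**Example B: Weak and strong directions.** Let $k\le d/2$ eigenvalues equal $1$, let the others equal $\kappa$, and take $\tau=1/2$. As $\kappa\to\infty$, $N\to d+3k$. Each strong direction costs one sample. The radius in (1) is of order $\kappa\sqrt{d/n}$, so (1) needs order $\kappa^2d$ samples.

**Example C: Regression with an unknown design law.** For $Y=\langle\theta,X\rangle+\mathcal N(0,1)$, the Fisher matrix is $\mathbb EXX^\top$. We can apply (2) to $s_i=X_i$ without knowing $\theta$. For fixed $\theta$, the responses can be simulated from the covariates, so Theorem 1 also covers tests that use the responses. The threshold at a centered Gaussian design is therefore $N$.

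## 6 Discussion

**Synthesis.** The lower bound lets the test assume Gaussianity and know the target matrix. The upper bound grants neither. The two still meet at the same sample size.

**Scope and limitations.** The constant $n_0$ from our proof is far beyond practical sample sizes, and we have not optimized the exponents. Theorem 3 needs a fixed relative margin, so it does not identify the second-order behavior of the best floor when $d/n\to0$. The reference parameter must be independent of the sample. Our results concern verification of the floor, and they do not use or establish the optimization claims of Huang (2025).

**Outlook.** Scores with a random overall scale, such as logistic scores away from the origin, need not satisfy (Q) with a dimension-free constant. Theorem 2 still applies to them, but we do not determine their exact threshold.

## 7 Conclusion

At Gaussian scores and a fixed relative margin, verifying a Fisher floor $\tau$ takes asymptotically $\operatorname{tr}[\Gamma^2(\Gamma-\tau I)^{-2}]$ samples. No method needs fewer. The leverage floor achieves this number while remaining valid under every distribution.

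---

# Appendix

## Proof Roadmap and Dependencies

| Result | Uses | Conclusion |
|---|---|---|
| Theorem 1 | (C3), (C4) | No verification below $N$ |
| Theorem 2 | (C1), (C2), Lemmas A.1–A.3 | Validity for every law |
| Theorem 3 | (Q), (C1), Lemma A.4 | Verification above $N$ |
| Corollary 4 | Theorems 1–3 | $\tau_n$ is the largest verifiable floor |
| Proposition 5 | Rotation invariance | $\widehat\Gamma$ alone is insufficient |

Constants depend only on $\gamma$ in Theorem 1. They are absolute in Theorem 2, and depend only on $(\gamma,C_Q)$ in Theorem 3. In the last two proofs, $n$ is large in terms of these constants.

## Theorem 1

### (a) Definition & Narrative

Let $G$ be the $n\times d$ matrix with rows $\Gamma^{-1/2}s_i$. Under $\mathcal N(0,\Gamma)$ it is standard Gaussian; call this law $P_0$. For $|u|\le1$, put

$$\Gamma_u=\Gamma^{1/2}(I-uu^\top)\Gamma^{1/2}.$$

We choose a random $u$ with $\lambda_{\min}(\Gamma_u)\le\tau$ and draw the sample from $\mathcal N(0,\Gamma_u)$. Let $P_1$ be the resulting law of $G$, and let $L=dP_1/dP_0$. Then $\mathbb E_1\psi\le\delta$, and Cauchy–Schwarz gives

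$$(1-\delta)^2\le\mathbb E_0L^2\cdot\mathbb E_0(1-\psi).$$

For any $a>0$, we also have

$$\mathbb E_0\psi\le P_0(L\le\sqrt\delta)+\delta^{-1/2}\mathbb E_1\psi\le\delta^{a/2}\,\mathbb E_0L^{-a}+\sqrt\delta .$$

It suffices to bound $\mathbb E_0L^2$ and $\mathbb E_0L^{-a}$ by constants, for some $a=a(\gamma)>0$.

### (b) Proof

**Step 1: The case $n\le(1-\gamma/2)d$.** Take $u$ uniform on the unit sphere, so that $\Gamma_u$ is singular. Both laws of $G$ are invariant under right multiplication by orthogonal matrices. Hence $L$ is the density ratio of $GG^\top$. This matrix is Wishart with $d-1$ degrees of freedom under $P_1$, and with $d$ under $P_0$. Thus

$$L^{-1}=Z/\mathbb E_1Z,\qquad Z=\det(GG^\top)^{1/2}.$$

Under $P_1$, $Z$ is a product of independent variables $\chi_{d-n},\dots,\chi_{d-1}$. By (C4), the following products telescope:

$$\mathbb E_0L^{-1}=\frac{\mathbb E_1Z^2}{(\mathbb E_1Z)^2}=\frac{e_d}{e_{d-n}},\qquad \mathbb E_0L^2=\mathbb E_1Z\,\mathbb E_1Z^{-1}=\frac{e_{d-1}}{e_{d-n-1}}.$$

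Both are at most $\sqrt{8/\gamma}$, since $d-n-1\ge\gamma d/4\ge1$.

From now on, assume $n>(1-\gamma/2)d$. Then $d\le2n$ and $\beta:=d/N\le1-\gamma/2$.

**Step 2: The prior.** For $\omega$ uniform on the sphere, the event $|R\omega|^2\ge1/\beta$ has probability at least $1/60$. To see this, write the probability as $\mathbb P(Y\ge0)$, where $Y=g^\top(R^2-\beta^{-1}I)g$ and $g$ is standard Gaussian. We have $\mathbb EY=0$ and $\mathbb EY^4\le15(\mathbb EY^2)^2$. Unless $Y$ vanishes identically, Hölder's inequality gives

$$\mathbb P(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}.$$

Condition $\omega$ on this event and set $u=R^{1/2}\omega/|R\omega|$. Then $u^\top Ru=1$, so $(R^{-1}-uu^\top)Ru=0$. Consequently

$$\Gamma_u-\tau I=\Gamma^{1/2}(R^{-1}-uu^\top)\Gamma^{1/2}$$

is singular, and $\lambda_{\min}(\Gamma_u)\le\tau$. Moreover $|u|^2\le1/|R\omega|\le\sqrt\beta$, so $\kappa_u:=(1-|u|^2)^{-1}\le4/\gamma$.

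**Step 3: The second moment.** We have $L=\mathbb E_uL_u$, where $L_u=\kappa_u^{n/2}\exp(-\kappa_u|Gu|^2/2)$. For an independent copy $u'$, put $\rho=\langle u,u'\rangle$. Gaussian integration gives $\mathbb E_0L_uL_{u'}=(1-\rho^2)^{-n/2}$.

With the unit vector $w=R\omega'/|R\omega'|$, we have

$$\rho^2=\frac{\langle\omega,w\rangle^2}{|R\omega|^2}\le\beta\langle\omega,w\rangle^2.$$

Let $r=(1+\gamma/2)n$, so that $r\beta\le(1-\gamma/2)d$. Fix $\omega'$ and remove the conditioning on $\omega$, at the cost of a factor $60$. The inequality $1-\beta x\ge(1-x)^\beta$ and (C4) give

$$\mathbb E(1-\rho^2)^{-r/2}\le60\,\frac{e_{d-1}}{e_{d-1-r\beta}}\le60\sqrt{8/\gamma}.$$

Since $(1-\rho^2)^{-\gamma n/4}\ge1+\gamma n\rho^2/4$, there is $M=M(\gamma)$ with

$$\mathbb E\big[(1+n\rho^2)(1-\rho^2)^{-n/2}\big]\le M.\tag{3}$$

In particular, $\mathbb E_0L^2\le M$.

**Step 4: The negative moment.** Let $V(G)=\mathbb E_u[L_u\kappa_uuu^\top]/L$. By (3), $\mathbb E_0[L^2\,n\|V\|_F^2]\le16M/\gamma^2$. The Paley–Zygmund inequality gives $P_0(L\ge1/2)\ge1/(4M)$. Also $\mathbb E_0\|G\|\le\sqrt n+\sqrt d\le3\sqrt n$.

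Two applications of Markov's inequality now show that, for a large $C_1=C_1(\gamma)$, the set

$$\mathcal C=\{G:\ L(G)\ge1/2,\ \|GV(G)\|_F\le C_1\}$$

has $P_0(\mathcal C)\ge1/(8M)$. For $G\in\mathcal C$ and any matrix $D$, Jensen's inequality under the posterior of $u$ gives

$$\log\frac{L(G+D)}{L(G)}\ge-\operatorname{tr}(D^\top GV)-\frac2\gamma\|D\|_F^2\ge-C_1\|D\|_F-\frac2\gamma\|D\|_F^2 .$$

Hence $\log L\ge-C_2(1+\operatorname{dist}(\cdot,\mathcal C)^2)$ everywhere. With $a=1/(4C_2)$, (C3) gives $\mathbb E_0L^{-a}\le8e^{1/4}M$. ∎

### (c) Remark

The prior gives $u$ a covariance $\Sigma$ roughly proportional to $R$. This choice minimizes the overlap variance $\operatorname{tr}\Sigma^2$ subject to $\operatorname{tr}(R\Sigma)=1$, and the minimum is $1/N$.

## Theorem 2

### (a) Definition & Narrative

Set $B=n^{0.7}$ and $k=\lceil n^{0.99}\rceil$. Call a bounded measurable kernel $f$ *positive* if $\iint f\,d\pi\,d\pi\ge0$ for every probability measure $\pi$.

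The first lemma identifies a positive kernel. The second shows that positivity nearly survives conditioning. The third shows that an admissible sample tolerates deletions.

**Lemma A.1 (The interaction kernel).** *Let $A\succ0$. On pairs $(y,x)$ with $y^2\le B$, the kernel*

$$f\big((y,x),(y',x')\big)=yy'\,x^\top(A+xx^\top+x'x'^\top)^{-1}x'$$

*is positive and satisfies $|f|\le B$.*

**Lemma A.2 (Positivity under conditioning).** *Let $Z_1,\dots,Z_n$ be i.i.d. random vectors. Let $\nu$ be their law conditioned on a permutation-invariant event of probability $e^{-D}>0$, and put $\eta=2D/k^2$. There is $t\in\{n-k+1,\dots,n\}$ with the following property. Suppose that $|f(Z_1,\dots,Z_t)|\le B$, and that $f$ is a positive kernel in its last two arguments whenever the others are fixed. Then*

$$-\mathbb E_\nu f\le2\sqrt{\eta\,\mathbb E_\nu f^2}+B\eta .$$

**Lemma A.3 (Deletion).** *Fix a sample, an admissible $z$, and an index set $K_0$ with $|K_0|\le2n^{0.3}$. Let $K_1$ be a uniformly random index set of a given size at most $k+1$. With probability at least $1-n^{-6}$,*

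$$\sum_{i\notin K_0\cup K_1}s_is_i^\top\succeq(1+\epsilon^2/2)\,zI .$$

### (b) Proof

**Proof of Lemma A.1.** The bound follows from (C1). Put

$$q=x^\top A^{-1}x,\qquad \phi=\frac{A^{-1/2}x}{\sqrt{1+q}},\qquad w=\frac y{\sqrt{1+q}}.$$

Then $|\phi|<1$, and (C1) gives

$$f=ww'\frac{\langle\phi,\phi'\rangle}{1-\langle\phi,\phi'\rangle^2}=\sum_{j\ge0}ww'\langle\phi,\phi'\rangle^{2j+1}.$$

For fixed arguments, all terms have the same sign, so their absolute values sum to at most $B$. By Fubini's theorem,

$$\iint f\,d\pi\,d\pi=\sum_{j\ge0}\Big|\int w\,\phi^{\otimes(2j+1)}\,d\pi\Big|^2\ge0.\qquad∎$$

**Proof of Lemma A.2.** The law $\nu$ is exchangeable. Write $\mathrm{MI}$ for mutual information under $\nu$, and put $\iota_t=\mathrm{MI}(Z_{t-1};Z_t\mid Z_1,\dots,Z_{t-2})$. The chain rule and exchangeability give $\mathrm{MI}(Z_j;Z_1,\dots,Z_{j-1})=\sum_{t=2}^j\iota_t$.

Let $\nu_1$ be the one-point marginal of $\nu$, and $P$ the unconditioned law of $Z_1$. Summing over $j$ gives

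$$\sum_{t=2}^n(n-t+1)\,\iota_t=\mathrm{KL}(\nu\,\|\,\nu_1^{\otimes n})\le\mathrm{KL}(\nu\,\|\,P^{\otimes n})=D .$$

The last $k$ weights sum to at least $k^2/2$. So $\iota_t\le\eta$ for some $t>n-k$.

Let $p$ be the law of $(Z_1,\dots,Z_t)$ under $\nu$. Define $p'$ by keeping the law of the first $t-2$ variables and drawing the last two independently from their common conditional law. Then $\mathbb E_{p'}f\ge0$. Identifying these laws with densities, we also have

$$\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p\|p')=\iota_t\le\eta.$$

Integrate $f$ against the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and apply Cauchy–Schwarz. ∎

**Proof of Lemma A.3.** The matrix $H=H(z)$ is positive semidefinite, with nonzero eigenvalues $\lambda_j(S)/(\lambda_j(S)-z)$. By (V1), $\|H\|\le2\log n$. Let $F$ be its off-diagonal part. Then $\|F\|\le2\log n$, and row $i$ of $F$ has squared norm at most $\|H\|H_{ii}\le2\log n$.

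First replace $K_1$ by a set $K'$ that contains each index independently with probability $p=4n^{-0.01}$. Fix disjoint index sets $U,V$. By (V3) and the scalar case of (C2), outside probability $n^{-9}$, every $i\in U$ satisfies

$$\sum_{j\in V\cap K'}F_{ij}^2\le4p\log n+11n^{-2/3}\log n\le5p\log n .$$

Condition on $V\cap K'$, and apply (C2) to the outer products of the selected rows. Outside total probability $2n^{-9}$,

$$\|F_{U\cap K',V\cap K'}\|^2\le8p\log^2n+55p\log^2n .$$

Repeated bisection of $\{1,\dots,n\}$ writes $F$ as a sum of $\lceil\log_2n\rceil$ block-diagonal matrices. Their blocks have the form $\begin{pmatrix}0&F_{UV}\\F_{VU}&0\end{pmatrix}$, and there are $n-1$ pairs $(U,V)$ in total. Thus $\|F_{K'K'}\|\le C\sqrt p\log^2n$ outside probability $2n^{-8}$.

Another application of (C2) gives, outside probability $n^{-10}$,

$$\|F_{K'K_0}\|^2\le8p\log^2n+11|K_0|n^{-2/3}\log n.$$

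Finally, $\|F_{K_0K_0}\|\le|K_0|n^{-1/3}$. All three norms are $o(\epsilon)$. For $K=K_0\cup K'$, we therefore have $\|F_{KK}\|\le\epsilon/2$ outside probability $3n^{-8}$.

This norm is monotone in $K$. The set $K'$ is uniform given its size, and $|K'|\ge k+1$ with probability at least $1/2$. So the same bound holds for $K=K_0\cup K_1$ outside probability $6n^{-8}$.

On that event, (V2) gives $\|H_{KK}\|\le1-\epsilon/2$. Equivalently, $\sum_{i\in K}s_is_i^\top\preceq(1-\epsilon/2)(S-zI)$. By (V1),

$$\sum_{i\notin K}s_is_i^\top-zI\succeq\frac\epsilon2(S-zI)\succeq\frac{\epsilon^2}2zI.\qquad∎$$

**Proof of Theorem 2.**

**Step 1: Truncation.** By continuity of measure, it suffices to bound $\mathbb P(\widehat\tau>\tau)$ for each $\tau>\lambda_{\min}$. The statistic scales quadratically with the data, so take $\tau=1$. Fix a unit vector $v$ with $\mathbb E\langle v,s\rangle^2\le1$.

Let $K_0=\{i:\langle v,s_i\rangle^2>B\}$, and write

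$$\tilde s_i=s_i\mathbf 1\{i\notin K_0\}=y_iv+x_i,\qquad x_i\perp v.$$

We have $\mathbb E|K_0|\le n^{0.3}$, $y_i^2\le B$ and $\mathbb Ey_i^2\le1$. By the scalar Chernoff bound, the event

$$\mathcal F=\Big\{|K_0|\le2n^{0.3},\ \ \sum_iy_i^2\le(1+\epsilon/4)n\Big\}$$

fails with probability at most $2\exp(-\epsilon^2n^{0.3}/48)$.

**Step 2: Fixing the ridge.** On $\{\widehat\tau>1\}$, let $z$ be the smallest admissible point with $z>n(1-h(z)+\epsilon)$. By (V2), $z>2\epsilon n$. Put $m=\min(\lceil z\rceil,2n)$. Set $h=h(z)$ if $m\ge z$, and $h=0$ otherwise. For large $n$,

$$(1+\epsilon^2/2)z\ge(1+\epsilon^2/3)m .\tag{4}$$

In particular, $S\succ mI$. In both cases $0\le h\le1$, and

$$m\ge n(1-h+\epsilon),\qquad s_i^\top(S-mI)^{-1}s_i\ge h\quad\text{for all }i.\tag{5}$$

Split $\mathcal F\cap\{\widehat\tau>1\}$ into at most $2n$ events according to the value of $m$. Each is permutation invariant. Fix one of positive probability $e^{-D}$, let $\nu$ be the conditional law, and take $t$ and $\eta$ from Lemma A.2. The ridge $m$ is now deterministic.

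**Step 3: The kernel.** On $v^\perp$, put $A=\sum_{i\le t}x_ix_i^\top-mI$. For distinct $a,b\le t$, define

$$f_{ab}=y_ay_b\,x_a^\top A^{-1}x_b\qquad\text{if }A-x_ax_a^\top-x_bx_b^\top\succ0,$$

and $f_{ab}=0$ otherwise. The condition involves only the other observations. By Lemma A.1, $f=f_{t-1,t}$ satisfies the hypotheses of Lemma A.2.

Let $\mathcal G$ be the event that

$$\sum_{i\le t,\ i\ne a,b}\tilde s_i\tilde s_i^\top\succeq(1+\epsilon^2/3)mI\qquad\text{for all distinct }a,b\le t.$$

A uniformly random relabeling preserves $\nu$. It turns $\{a,b,t+1,\dots,n\}$ into a uniform set of size at most $k+1$. Lemma A.3, (4) and a union bound therefore give $\nu(\mathcal G^c)\le n^{-4}$.

**Step 4: A false certificate makes the kernel negative.** Work on $\mathcal G$. With all indices at most $t$, put

$$\tilde S=\sum_a\tilde s_a\tilde s_a^\top,\qquad \tilde H_{ab}=\tilde s_a^\top(\tilde S-mI)^{-1}\tilde s_b,\qquad J_{ab}=x_a^\top A^{-1}x_b .$$

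The Schur complement of $A$ in $\tilde S-mI$ is positive, so

$$|y|^2-m-y^\top Jy>0.$$

Block inversion gives $\tilde H=J+ww^\top$ for some $w\in\mathbb R^t$. Since $J\succeq0$, both $\|J\|$ and $|w|^2$ are at most $\|\tilde H\|\le4/\epsilon^2$.

We have $0\prec\tilde S-mI\preceq S-mI$. Thus (5) gives $\tilde H_{aa}\ge h$ for $a\notin K_0$, while $y_a=0$ for $a\in K_0$. It follows that

$$\begin{aligned}\sum_{a\ne b}f_{ab}&=y^\top Jy-\sum_ay_a^2J_{aa}\ \le\ \sum_ay_a^2\,(1-h+w_a^2)-m\\&\le(1-h)(1+\epsilon/4)n+\frac{4B}{\epsilon^2}-n(1-h+\epsilon)\ \le\ -\frac{\epsilon n}2 .\end{aligned}$$

Also,

$$\sum_{a\ne b}f_{ab}^2\le B\,|y|^2\|J\|^2\le32Bn/\epsilon^4 .$$

**Step 5: The cost of conditioning.** Use exchangeability, $n^2/2\le t(t-1)\le n^2$, and the bound $|f_{ab}|\le B$ on $\mathcal G^c$. Step 4 gives

$$-\mathbb E_\nu f\ge\frac\epsilon{3n},\qquad\mathbb E_\nu f^2\le\frac{65B}{\epsilon^4n}.$$

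With $\xi=nB\eta$, Lemma A.2 yields $\epsilon/3\le17\sqrt\xi/\epsilon^2+\xi$. Hence $\xi\ge c\epsilon^6$, and

$$D=\frac{k^2\xi}{2nB}\ge\frac{c\,n^{0.28}}{2\log^6n}.$$

Sum $e^{-D}$ over the at most $2n$ values of $m$, and add $\mathbb P(\mathcal F^c)$. The total is at most $\exp(-n^{1/4})$ for large $n$. ∎

### (c) Remark

Only one direction $v$ is used, and it is fixed before sampling. This is why the error probability does not depend on $d$.

## Theorem 3

### (a) Definition & Narrative

We add the observations one at a time while shifting the spectrum downward. A barrier argument preserves a spectral gap, and the gap lets us track the leverages.

**Lemma A.4 (Barrier).** *Assume (Q). Let $A_0\succ0$ be deterministic, with $q=\operatorname{tr}A_0^{-1}$ bounded by a constant. With probability at least $1-n^{-4}$, for all $0\le t\le n$,*

$$A_0+\sum_{i\le t}g_ig_i^\top\succeq\Big(\frac t{1+q}-Cn^{0.9}\Big)I .$$

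### (b) Proof

**Proof of Lemma A.4.** Put $\alpha=n^{-0.1}$. Starting from $A_0$, we maintain a matrix $A\succ0$ whose potential $\operatorname{tr}A^{-1}$ never increases.

Before each observation, add to $A$ the least nonnegative multiple $\ell I$ that makes $\operatorname{tr}A^{-2}\le n^{-1/2}$. This lowers the potential by at least $\ell n^{-1/2}$. These shifts therefore total at most $q\sqrt n$.

For the next observation $g$, put $U=g^\top A^{-2}g/\operatorname{tr}A^{-2}$ and

$$\Delta=\frac{(1-\alpha)\min(U,1/\alpha)}{1+q+\alpha}\ \mathbf 1\{g^\top A^{-1}g\le q+\alpha\}.$$

Replace $A$ by $A'-\Delta I$, where $A'=A+gg^\top$. Since $\Delta\|A^{-1}\|\le n^{-0.15}\le\alpha$, the new matrix is positive definite. By eigenvalue monotonicity,

$$\operatorname{tr}(A'-\Delta I)^{-1}-\operatorname{tr}A'^{-1}\le\frac{\Delta\operatorname{tr}A^{-2}}{1-\alpha}\le\frac{g^\top A^{-2}g}{1+g^\top A^{-1}g}.$$

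By (C1), the potential has not increased.

Conditionally on the past, $\mathbb EU=1$, and (Q) gives $\mathbb EU^2\le C$. It also shows that the indicator vanishes with probability at most $C_Qn^{-1.2}$. Thus $\Delta$ has conditional mean at least $1/(1+q)-C\alpha$.

Since $0\le\Delta\le n^{0.1}$, Azuma's inequality gives $\sum_{i\le t}\Delta_i\ge t/(1+q)-Cn^{0.9}$ for all $t\le n$, with the stated probability. The lemma follows because the maintained matrix is positive definite. ∎

**Proof of Theorem 3.**

**Step 1: Reduction.** It suffices to show that $\widehat\tau\ge(1-o(1))\tau$ with probability tending to one. Indeed, let $\tau'=\tau+\gamma^2\lambda_{\min}/8$. Then $\lambda_j-\tau'\ge(1-\gamma/8)(\lambda_j-\tau)$, so $\tau'$ satisfies the hypotheses with $\gamma/2$ in place of $\gamma$. Also $\tau'\ge(1+\gamma^2/8)\tau$. The weaker conclusion at $\tau'$ therefore gives the theorem at $\tau$.

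**Step 2: The path.** Let $b=n-\operatorname{tr}R\in[\gamma n,n]$, and define

$$A_t=bR^{-1}+\sum_{i\le t}\Big(g_ig_i^\top-\frac bnI\Big),\qquad z_0=b\tau .$$

Then $\Gamma^{1/2}A_n\Gamma^{1/2}=S-z_0I$ and $A_0\succeq\gamma^2nI$. With $q=\operatorname{tr}A_0^{-1}$, we have $1/(1+q)=b/n$ and $\operatorname{tr}A_0^{-2}=N/b^2$.

**Step 3: The gap.** Let $a=\gamma^3n/2$ and $q'=\operatorname{tr}(A_0-aI)^{-1}$. Since $aI\preceq(\gamma/2)A_0$, we have $q'\le2q\le2/\gamma$ and

$$q'-q\le\frac{aN}{b^2(1-\gamma/2)}.$$

The hypothesis $N\le(1-\gamma)n$ now gives

$$\frac1{1+q'}\ge\frac bn-\frac{b^2}{n^2}(q'-q)\ge\frac bn-\frac an\Big(1-\frac\gamma2\Big).$$

Apply Lemma A.4 to $A_0-aI$. Outside probability $n^{-4}$, every $A_t$ is at least $(\gamma^4n/4-Cn^{0.9})I$.

Put $A^{(i)}=A_n-g_ig_i^\top$ and $A^{(ij)}=A^{(i)}-g_jg_j^\top$. These have the laws of $A_{n-1}-(b/n)I$ and $A_{n-2}-(2b/n)I$. Let $c_1=\gamma^4/5$. By a union bound, with probability $1-o(1)$, all the matrices $A_t$, $A^{(i)}$ and $A^{(ij)}$ are at least $c_1nI$.

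**Step 4: Quadratic forms.** Since $d\le n$, any $A\succeq c_1nI$ has $\|A^{-1}\|_F=O(n^{-1/2})$ and $\|A^{-2}\|_F=O(n^{-3/2})$. For an independent $g$, (Q) and Markov's inequality give

$$|g^\top A^{-1}g-\operatorname{tr}A^{-1}|\le n^{-1/4},\qquad|g^\top A^{-2}g-\operatorname{tr}A^{-2}|\le n^{-5/4}\tag{6}$$

outside probability $O(n^{-2})$. Apply this conditionally on each matrix, on the event that it is at least $c_1nI$. With probability $1-o(1)$, (6) holds for all pairs $(A_t,g_{t+1})$ and $(A^{(i)},g_i)$.

For $M\succeq0$, (Q) implies $\mathbb E(g^\top Mg)^8\le C(\operatorname{tr}M)^8$. Using this twice, for independent $g$ and $g'$, gives

$$\mathbb E|g^\top A^{-1}g'|^{16}\le C\|A^{-1}\|_F^{16}=O(n^{-8}).$$

Outside a further probability $O(n^{2-8+16/3})=o(1)$, we thus have

$$|g_i^\top(A^{(ij)})^{-1}g_j|\le\tfrac12n^{-1/3}\qquad\text{for all }i\ne j.\tag{7}$$

The remaining steps are deterministic on these events.

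**Step 5: The leverages.** Let $q_t=\operatorname{tr}A_t^{-1}$. By (C1) and (6), adding $g_{t+1}g_{t+1}^\top$ lowers this trace by

$$\frac{\operatorname{tr}A_t^{-2}}{1+q_t}+O(n^{-5/4}).$$

By interlacing, the addition changes the trace of the squared inverse by $O(n^{-2})$. Subtracting $(b/n)I$ then raises the trace of the inverse by $(b/n)\operatorname{tr}A_t^{-2}+O(n^{-2})$. Hence

$$q_{t+1}-q_t=\operatorname{tr}A_t^{-2}\Big(\frac1{1+q}-\frac1{1+q_t}\Big)+O(n^{-5/4}).$$

Since $\operatorname{tr}A_t^{-2}=O(1/n)$, we get $|q_{t+1}-q|\le(1+C/n)|q_t-q|+Cn^{-5/4}$. As $q_0=q$, it follows that $q_n=q+O(n^{-1/4})$. Interlacing also gives $\operatorname{tr}(A^{(i)})^{-1}=q_n+O(1/n)$.

Now $H_{ij}(z_0)=g_i^\top A_n^{-1}g_j$. By (C1), (6) and (7),

$$H_{ii}(z_0)=1-\frac bn+O(n^{-1/4}),\qquad|H_{ij}(z_0)|\le\tfrac12n^{-1/3}\quad(i\ne j).\tag{8}$$

**Step 6: Admissibility.** Let $\sigma=\lambda_{\min}(S)$. Step 3 gives $\sigma-z_0\ge c_1n\lambda_{\min}\ge c_1z_0$. Round $z_0$ up to a grid point $z$. Then $z-z_0\le\sigma/n$ and $\sigma-z\ge c\sigma$, so (V1) holds. Moreover,

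$$\|H(z)-H(z_0)\|=\max_j\frac{\lambda_j(S)\,(z-z_0)}{(\lambda_j(S)-z)(\lambda_j(S)-z_0)}=O(1/n).$$

Together with (8) and $b/n\ge\gamma$, this gives (V2) and (V3). Therefore

$$\widehat\tau\ge\frac{b\tau}{n\,(b/n+o(1))}=(1-o(1))\tau.\qquad∎$$

### (c) Remark

The sharp constant enters in Step 3. Lowering the initial matrix by $aI$ costs about $aN/n$ over the whole path, so a gap remains when $N<n$.

## Corollary 4

**Proof.** Recall that $N(\Gamma,\cdot)$ is convex and equals $d$ at zero. Thus

$$N(\Gamma,(1-\alpha)\tau_n)\le(1-\alpha)n+\alpha d\le(1-\alpha\gamma)n .$$

Also $(1-\alpha)\tau_n\le(1-\alpha)\lambda_{\min}$. Theorem 3 gives $\mathbb P(\widehat\tau>(1-\alpha)\tau_n)\to1$.

Next, let $\tau=(1+\alpha)\tau_n$. If $\tau\ge\lambda_{\min}$, then $\mathbb P(T>\tau)\to0$ by the validity of $T$. Otherwise convexity gives

$$N(\Gamma,\tau)\ge n+\alpha(n-d)\ge(1+\alpha\gamma)n,$$

and Theorem 1 applies to $\psi=\mathbf 1\{T>\tau\}$. This proves part 2. By Theorem 2 we may take $T=\widehat\tau$. Since $\alpha$ is arbitrary, part 1 follows. ∎

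## Proposition 5

**Proof.** Let $v$ be a unit eigenvector for $\lambda=\lambda_{\min}$. Under $\mathcal N(0,\Gamma)$, write $s=yv+x$, where $y\sim\mathcal N(0,\lambda)$ is independent of $x\perp v$. Put $\pi=\tau/\lambda<1$.

Define a law $P'$ by keeping $x$ and replacing $y$ with a new variable, still independent of $x$. It equals $\sqrt\lambda\,\chi_n$ times a random sign with probability $\pi/n$, and equals zero otherwise. Under $P'$ we have $\mathbb Ey^2=\tau$, so $\mathbb E_{P'}\psi\le\delta$.

Let $X$ have rows $x_i$, and let $\mathbf y=(y_1,\dots,y_n)$. The matrix $\widehat\Gamma$ is a function of $(|\mathbf y|^2,X^\top\mathbf y,X^\top X)$. The law of $X$ is invariant under left multiplication by orthogonal matrices. So the conditional law of $\widehat\Gamma$ given $\mathbf y$ depends only on $|\mathbf y|$.

Under $P'$, exactly one $y_i$ is nonzero with probability $\pi(1-\pi/n)^{n-1}\ge\pi/e$. On that event $|\mathbf y|\sim\sqrt\lambda\,\chi_n$, so $\widehat\Gamma$ has exactly its law under $\mathcal N(0,\Gamma)$. Hence

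$$\delta\ge\frac\pi e\,\mathbb E_{\mathcal N(0,\Gamma)}\,\psi.\qquad∎$$
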